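# Approximately optimizing sums of non-negative algebraic functions, one variable at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Vigneron's theorem that a sum of $m$ non-negative, bounded algebraic functions of constant description complexity can be maximized or minimized within a factor $1+\varepsilon$ in time polynomial in $m$ and $1/\varepsilon$. The original proof relies on algorithms for arrangements of algebraic surfaces and for upper envelopes. Ours rounds the sum to a step function, eliminates the variables one by one, and sorts. It uses real algebraic geometry only on formulas of constant size.

On the real RAM, over a domain of constant description complexity and fixed dimension $n\geqslant 1$, maximization takes time $O\big((\frac{m\log m}{\varepsilon})^n\log\frac m\varepsilon\big)$. This saves a factor $m/\varepsilon$ over the original bound for general dimension. Minimization, when the infimum is positive or attained, takes $O(m^{n+1}\log m)$ additional time.

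## 1 Introduction

Suppose that we want to move a polyhedron $B$ rigidly so that it shares as much volume as possible with a polyhedron $A$. Once both are cut into simplices, the shared volume is a sum with one term for each pair of simplices. Each term is a non-negative, piecewise rational function of the few parameters of the motion. Many problems in shape matching and shape fitting have this form. A single term is easy to optimize, but the algebraic degree of the sum grows with the number of terms.

Vigneron [11] gave an FPTAS for all problems of this kind. Let $f=\sum_{i=1}^m f_i$ be a sum of bounded *nice functions* (see Section 2.1) over an $n$-dimensional domain $\mathcal D\subset\mathbb R^d$, where $d$ is constant. His main result [11, Theorems 6 and 9] is that $f$ can be maximized within a factor $1+\varepsilon$ in time

$$O\left(\left(\tfrac m\varepsilon\right)^{n+1}\log^{n+1}\tfrac m\varepsilon\right), \tag{1}$$

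and minimized within the same factor in $O(m^{2d-2+\varepsilon'})$ additional time, for any $\varepsilon'>0$.

His algorithm draws level sets of the functions $f_i$, and finds a point in every cell of their arrangement with an algorithm of Basu, Pollack, and Roy [4]. For minimization, it first finds the lowest point of the upper envelope of the $f_i$, using the envelope algorithm of Agarwal, Schwarzkopf, and Sharir [2] or Koltun's vertical decomposition [8]. The four-dimensional bound behind the latter has since received a simpler proof [1]. Each of these tools is a substantial theorem in its own right.

### 1.1 Our results and comparison with previous work

We prove both halves of Vigneron's theorem without any of these tools. For $m\geqslant2$, $n\geqslant1$, and non-negative terms of constant description complexity, our algorithms are deterministic and have the following running times on the real RAM.

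- Maximization, for bounded terms (Theorem 6): $O\big((\frac{m\log m}{\varepsilon})^n\log\frac m\varepsilon\big)$.
- Minimization, when the infimum is positive or attained (Theorem 7): the same bound, plus $O(m^{n+1}\log m)$.

Both bounds are within (1), so they imply Theorems 6 and 9 of [11]. (If $n=0$, the domain has $O(1)$ points, and we evaluate $f$ at each of them. If $m=1$, we add a zero term.) We need neither continuity nor general position.

Our bounds also imply the faster ones that [11, Theorems 8 and 11] obtains by a separate argument for $d=3$ and $d=4$. We do not recover the corresponding refinement for $d=2$. There, our maximization bound can be larger by a logarithmic factor, and our minimization bound has a term $m^3\log m$ in place of $m^{2+\varepsilon'}$.

The proof rests on one observation. Consider a weighted sum of the indicator functions of $s$ sets. On a vertical line, each of its values is taken at a boundary point of one of the sets, just above it, or just below it. Substituting these $O(s)$ positions for the last coordinate gives $O(s)$ sums of the same kind, with one variable fewer. When a single variable is left, we sort. The same procedure optimizes a rounded version of $f$ and finds the height of the lowest point of the upper envelope.

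The ingredients have earlier sources. Rounding the terms on a geometric scale, and fixing that scale by optimizing $\max_i f_i$, come from Vigneron [11]. Har-Peled [6] used a similar discretization for $L_1$ shape fitting. Substituting boundary points and their infinitesimal shifts is the *virtual substitution* method of Weispfenning [12] and Loos and Weispfenning [10]; see Košta and Sturm [9] for higher degrees. Johnson and Laskowski [7] and Aschenbrenner et al. [3] use this kind of induction to show that $s$ sets in $n$ variables have $O(s^n)$ membership patterns. The reduction to a full-dimensional domain in Section 2.2 is also used in [3]. Our contribution is to show that this induction, followed by sorting, replaces all the arrangement algorithms in the proof of Vigneron's theorem, and gives a better time bound.

## 2 Preliminary

### 2.1 Nice functions

We call a set *simple* if it is described by a first-order formula over the reals that has constant length, and whose atoms are polynomial inequalities of constant degree. The coefficients are arbitrary real numbers, and quantifiers are allowed. A map is simple if its graph is simple. The constants in our time bounds depend only on $d$ and on the size of the input formulas.

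The domains considered in [11] are simple sets. A *nice function* on such a domain is a non-negative function that agrees with a continuous algebraic function on a semialgebraic set, both of constant description complexity, and vanishes elsewhere. The description specifies which root of the defining polynomial is meant, as it must for a term to be evaluated or maximized in constant time. Thus a nice function is non-negative and simple. These are the only two properties that we use.

### 2.2 Model of computation

We work in the model of [11, Section 2.3]. It is the real RAM, in which we can test in constant time whether a semialgebraic set of constant description complexity is empty, and pick a point of it if it is not. We use two textbook facts, each applied to one formula of constant size at a time.

**Fact 1** (Tarski; see [5, Chapter 2]). *A formula describing a simple set can be converted in constant time into an equivalent quantifier-free formula, whose size is bounded independently of the coefficients.*

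So the operations of the model apply to all simple sets. Moreover, each boundary point of a simple subset of $\mathbb R$ is a root of a non-zero polynomial in its quantifier-free formula. Hence the number of boundary points is bounded independently of the coefficients, and we can list them in constant time.

**Fact 2** (Cylindrical decomposition; see [5, Chapters 5 and 11]). *Given a simple set of dimension at most $n$, we can compute in constant time a partition of it into $O(1)$ cells, and for each cell a simple bijection onto it from a cube $(0,1)^e$ with $e\leqslant n$.*

Let $\mathcal D$ be a non-empty simple set of dimension at most $n$, where $n\geqslant1$. By ignoring surplus coordinates, we can write each of its cells as an image of $(0,1)^n$. We place these cubes side by side in $\mathbb R^n$, and map the rest of $\mathbb R^n$ to one point of $\mathcal D$. The result is a simple surjection $\pi:\mathbb R^n\to\mathcal D$. Replacing each $f_i$ by $f_i\circ\pi$, and applying $\pi$ to the output, **we may assume in all proofs that $\mathcal D=\mathbb R^n$.**

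## 3 Optimizing a sum of algebraic functions

We first optimize step functions exactly (Section 3.1), and then round $f$ to a step function (Section 3.2). The maximization and minimization algorithms follow in Sections 3.3 and 3.4.

### 3.1 Optimizing a step function

A *step function of size $s$* on $\mathbb R^n$ is a function given as

$$g=\sum_{j=1}^s w_j\mathbf 1_{F_j},$$

where the $w_j$ are real numbers, the $F_j\subset\mathbb R^n$ are simple sets, and $\mathbf 1_F$ is the indicator function of $F$. When $n=1$, a *table* of $g$ is a partition of $\mathbb R$ into $O(s)$ points and open intervals on which $g$ is constant, together with the value of $g$ on each piece.

**Theorem 3.** *Let $n\geqslant1$ be a constant, and let $g$ be a step function of size $s\geqslant2$ on $\mathbb R^n$. In time $O(s^n\log s)$, we can compute:*

*(i) tables of $N=O(s^{n-1})$ step functions $h_1,\dots,h_N$ on $\mathbb R$ such that, for every $u\in\mathbb R$, the values of $g$ on the hyperplane $x_1=u$ are exactly $h_1(u),\dots,h_N(u)$;*

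*(ii) a point that maximizes $g$, and a point that minimizes $g$.*

The following lemma removes one variable.

**Lemma 4.** *Let $g$ be a step function of size $s$ on $\mathbb R^{p}\times\mathbb R$. In time $O(s^2)$, we can construct $O(s)$ step functions of size $s$ on $\mathbb R^{p}$ whose values at any $x\in\mathbb R^p$ form exactly the set $\{g(x,y)\mid y\in\mathbb R\}$.*

**Proof:** Let $F_j(x)=\{y\mid (x,y)\in F_j\}$. By Fact 1, there is a constant $c\geqslant1$ such that every fiber $F_j(x)$ has at most $c$ boundary points. For $j\leqslant s$ and $r\leqslant c$, let $a_{jr}(x)$ be the $r$-th smallest boundary point of $F_j(x)$, or $0$ if there are fewer than $r$. This definition is a first-order formula of constant length, so $a_{jr}$ is a simple function.

For each of these $cs$ functions $a$, and each $\ell\leqslant s$, we form the three simple sets

$$
\begin{aligned}
F_\ell^{a,0}&=\{x\mid (x,a(x))\in F_\ell\},\\
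F_\ell^{a,\pm}&=\{x\mid \exists\eta>0\ \ \forall t\in(0,\eta):\ (x,a(x)\pm t)\in F_\ell\}.
\end{aligned}
$$

We return the $3cs$ step functions $g^{a,\sigma}=\sum_\ell w_\ell\mathbf 1_{F_\ell^{a,\sigma}}$, where $\sigma\in\{0,+,-\}$. Each is written down in time $O(s)$.

Now fix $x$. The numbers $a_{jr}(x)$ form a non-empty finite set $Y$ that contains the boundary points of all the fibers. So each component of $\mathbb R\setminus Y$ is an open interval that lies inside or outside each fiber. It follows that $g^{a,0}(x)$ is the value of $g(x,\cdot)$ at $a(x)$, and that $g^{a,+}(x)$ and $g^{a,-}(x)$ are its constant values on the components just above and just below $a(x)$. Every component has an endpoint in $Y$, so we obtain all the values of $g(x,\cdot)$, and no others. $\square$

We now prove Theorem 3. We apply Lemma 4 to $g$, then to each resulting function, and so on for $n-1$ rounds. The number of rounds is constant, so all the sets remain simple. Round $r$ processes $O(s^{r-1})$ functions in total time $O(s^{r+1})$. Thus in time $O(s^n)$ we obtain $O(s^{n-1})$ step functions of size $s$ on $\mathbb R$ with the property stated in (i).

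To make a table of one of these functions, we sort the $O(s)$ boundary points of its sets. They cut $\mathbb R$ into points and open intervals, which we scan from left to right. We evaluate the function directly on the first interval. When we enter or leave a point, we update the value by retesting only the sets that have it as a boundary point. The table takes time $O(s\log s)$, which proves (i).

For (ii), we pick a number $u$ in a piece whose value is largest over all the tables. By (i), the hyperplane $x_1=u$ contains a maximizer of $g$. If $n=1$, we are done. Otherwise, we substitute $u$ for $x_1$ and recurse on the resulting step function of $n-1$ variables. The total time is $O(s^n\log s)$. To minimize $g$, we maximize $-g$. This completes the proof of Theorem 3.

### 3.2 Rounding a sum to a step function

Let $f=\sum_{i=1}^m f_i$, where $m\geqslant2$ and each $f_i:\mathbb R^n\to[0,\infty)$ is simple. Let $\varepsilon\in(0,1)$ and $\alpha=\varepsilon/3$.

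**Lemma 5.** *Given $U>0$, we can construct a step function $g$ of size $s=O(\frac{m\log m}{\varepsilon})$, in time $O(s)$, such that $g\leqslant f$ everywhere, and*

$$f(x)\leqslant(1+\alpha)g(x)+\alpha U\qquad\text{whenever } g(x)\leqslant mU. \tag{2}$$

**Proof:** Let $t_j=\big((1+\alpha)^j-1\big)U/m$, so that $t_0=0$ and $t_{j+1}=(1+\alpha)t_j+\alpha U/m$. Let $k$ be the first index with $t_k>mU$, that is, with $(1+\alpha)^k>m^2+1$. Then $k=O(\frac{\log m}{\varepsilon})$. We round $f_i$ down to the nearest of $t_0,\dots,t_k$, which gives the function

$$g_i=\sum_{j=1}^k(t_j-t_{j-1})\,\mathbf 1_{\{f_i\geqslant t_j\}}.$$

Then $g=\sum_i g_i$ is a step function of size $mk$, and $g\leqslant f$. If $g(x)\leqslant mU$, then each $g_i(x)$ equals some $t_j$ with $j<k$. Hence $f_i(x)<t_{j+1}=(1+\alpha)g_i(x)+\alpha U/m$. Summing over $i$ gives (2). $\square$

By Theorem 3(ii), we can maximize or minimize this function $g$ in time $O\big((\frac{m\log m}{\varepsilon})^n\log\frac m\varepsilon\big)$. It remains to choose $U$. As the terms are non-negative,

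$$\max_i f_i\ \leqslant\ f\ \leqslant\ m\max_i f_i, \tag{3}$$

and in both problems we take $U$ to be the optimal value of $\max_i f_i$.

### 3.3 Maximizing a sum of algebraic functions

**Theorem 6.** *Let $\varepsilon\in(0,1)$ and $m\geqslant2$. Let $\mathcal D$ be a non-empty simple set of dimension at most $n$, where $n\geqslant1$ is a constant. Let $f=\sum_{i=1}^m f_i$, where each $f_i:\mathcal D\to[0,\infty)$ is simple and bounded. In time $O\big((\frac{m\log m}{\varepsilon})^n\log\frac m\varepsilon\big)$, we can compute a point $x_\varepsilon\in\mathcal D$ such that $\sup_{\mathcal D}f\leqslant(1+\varepsilon)f(x_\varepsilon)$.*

**Proof:** The supremum of $f_i$ is the largest boundary point of its range, which is a bounded simple subset of $\mathbb R$. So we can compute $U=\max_i\sup f_i$ in time $O(m)$. By (3), we have $U\leqslant\sup f\leqslant mU$. If $U=0$, we return any point.

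Otherwise, we return a maximizer $x_\varepsilon$ of the function $g$ from Lemma 5. Every point $x$ satisfies $g(x)\leqslant f(x)\leqslant mU$, so by (2),

$$f(x)\leqslant(1+\alpha)g(x_\varepsilon)+\alpha U\leqslant(1+\alpha)f(x_\varepsilon)+\alpha\sup f.$$

Therefore $\sup f\leqslant\frac{1+\alpha}{1-\alpha}f(x_\varepsilon)$. Since $\alpha<1/3$, this factor is at most $1+3\alpha=1+\varepsilon$. $\square$

### 3.4 Minimizing a sum of algebraic functions

**Theorem 7.** *Let $\varepsilon$, $m$, $n$, $\mathcal D$ and $f$ be as in Theorem 6, except that the terms need not be bounded. If $\inf_{\mathcal D}f$ is positive or attained, we can compute a point $x_\varepsilon\in\mathcal D$ such that $f(x_\varepsilon)\leqslant(1+\varepsilon)\inf_{\mathcal D}f$ in time*

$$O\left(m^{n+1}\log m+\left(\tfrac{m\log m}{\varepsilon}\right)^n\log\tfrac m\varepsilon\right).$$

*Otherwise no such point exists, and we detect this within the same time bound.*

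**Proof:** We first compute $U=\inf_x\max_i f_i(x)$. The function

$$\nu(u,x)=\#\{i\mid f_i(x)>u\}$$

is a step function of size $m$ on $\mathbb R^{n+1}$, and it vanishes exactly when $\max_i f_i(x)\leqslant u$. We apply Theorem 3(i) to $\nu$, in time $O(m^{n+1}\log m)$. Then $U$ is the infimum of the numbers $u$ at which one of the resulting tables has value $0$, so we can read it off the tables. By (3), we have $U\leqslant\inf f\leqslant mU$.

If $U=0$, then $\inf f=0$, and the valid answers are the zeros of $f$. These are the zeros of $\nu(0,\cdot)$. Minimizing $\nu(0,\cdot)$ by Theorem 3(ii) either finds one or shows that there is none.

If $U>0$, we return a minimizer $x_\varepsilon$ of the function $g$ from Lemma 5. As $g\leqslant f$, we have $g(x_\varepsilon)\leqslant\inf f\leqslant mU$. So (2) gives

$$f(x_\varepsilon)\leqslant(1+\alpha)\inf f+\alpha U\leqslant(1+2\alpha)\inf f\leqslant(1+\varepsilon)\inf f.\qquad\square$$

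**Bit complexity.** Like those of [11], both algorithms remain polynomial when the input coefficients are $\tau$-bit integers. We may assume that $1/\varepsilon$ is an integer. The weights in Lemma 5, and their sums, are then $U$ times rationals of polynomial bit size, so we compare them through these rationals. Every other real number that we need, including $U$, is defined by a formula of constant size in $O(1)$ input coefficients and such rationals. Hence each step takes time polynomial in $\tau$, $m$ and $1/\varepsilon$.

## 4 A geometric application

We return to the problem from the introduction, in a fixed dimension $\delta\geqslant2$.

**Theorem 8.** *Let $A$ and $B$ be polyhedra in $\mathbb R^\delta$, given as unions of $a$ and $b$ interior-disjoint simplices, with $ab\geqslant2$. Let $\varepsilon\in(0,1)$ and $n=\delta(\delta+1)/2$. In time $O\big((\frac{ab\log(ab)}{\varepsilon})^n\log\frac{ab}{\varepsilon}\big)$, we can compute a rigid motion $\rho$ for which the volume of $A\cap\rho B$ is within a factor $1+\varepsilon$ of the maximum.*

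**Proof:** The rigid motions form a simple set of dimension $n$. On this set, the volume of $A\cap\rho B$ is a sum of $O(ab)$ bounded nice functions [11, Section 4.2]. We apply Theorem 6. $\square$

This improves the bound of [11, Theorem 13] by a factor of at least $ab/\varepsilon$. For $\delta=2$, it also implies the specialized bound of [11, Theorem 14].
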